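\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\hy}{\hat y}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\title{A Dimension-Free Threshold for Asymptotic Normality\\
of Honest Random Forests with Independent Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard central limit theorem for honest random forests needs a subsample size $s$ with $s\log(n)^d/n\to0$, which is impossible once the number of features $d$ exceeds $\log n/\log\log n$. We remove the dimension from this condition when the responses are bounded, the noise is nondegenerate, and the feature distribution is comparable to a product measure. Let each tree be grown by an arbitrary rule on one half of its subsample and populated by the other half, with balanced splits and many more than $\log(n)\log(dn)$ points per leaf. If $s\le n^{15/16}$ and $\log d=n^{o(1)}$, then at every test point the prediction is asymptotically standard normal, after centering at the forest-weighted average of the regression function and scaling by a weight-based standard error. A simple variance estimate gives conservative intervals for this average. For binary features, $15/16$ can be replaced by any exponent below $\beta_*\approx0.9517$, and this constant is sharp: above it, there are honest forests with $d\asymp\log n$ in which one observation carries a fixed share of the variance. The proof replaces the H\'ajek projection by a logarithmic Sobolev inequality for mixtures of boxes.
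\end{abstract}

\section{Introduction}

Random forests \cite{breiman} are mostly used on problems with many features. Their asymptotic distribution theory mostly concerns problems with few. Wager \cite{wager} showed that a forest of honest trees, each trained on $s$ out of $n$ examples with $d$ features, makes asymptotically normal predictions when
\begin{equation}\label{eq:old}
s\log(n)^d/n\to0.
\end{equation}
The factor $\log(n)^d$ comes from counting the training points that could be the nearest neighbor of the test point in some axis-aligned box. The experiments in \cite{wager} take $d$ as large as $100$ with $n\le5000$, where this count gives no information. In such dimensions the projection argument behind \eqref{eq:old} can only be relied on for $s$ up to about $\sqrt n$.

This paper asks how deep the trees of an honest forest can be if nothing is assumed about the splitting criterion and $d$ is very large. For independent features, the answer is much better than $\sqrt n$, and it does not involve $d$. Normality holds whenever the leaves have probability at least $n^{-15/16}$. For binary features it holds for leaves of probability at least $n^{-\beta}$ with $\beta<\beta_*$, and it can fail for every $\beta>\beta_*$, where
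\begin{equation}\label{eq:beta}
\frac1{\beta_*}=\max_{0<y<1}\frac{h(y)}{1-y},\qquad h(y)=1-y^2+2y^2\log y,\qquad \beta_*\approx0.9517.
\end{equation}
For general independent features we locate the threshold between $15/16=0.9375$ and $\beta_*$, but do not determine it exactly.

There are two difficulties. In high dimensions a forest can have polynomially smaller variance than its trees, so a point with little weight in every tree may still dominate the fluctuations of the forest. Moreover, honesty is a property of single trees: a label averaged by one tree is used by the others to choose splits. We resolve both with one inequality, which limits how far a mixture of boxes through a common point can concentrate.

\subsection{Related Work}

Wager and Athey \cite{wa} developed \cite{wager} into a centered limit theorem for fixed $d$. Limit theorems for Mondrian forests \cite{cku} and centered forests \cite{mayala} also fix $d$, and use partitions that ignore the data. For general subsampled ensembles, Mentch and Hooker \cite{mh} take $s=o(\sqrt n)$ under a nondegeneracy condition. Peng, Coleman and Mentch \cite{pcm} allow larger $s$ if the first-order projection retains enough of the variance of a tree, which is what can fail in high dimensions. The closest high-dimensional result is that of Syrgkanis and Zampetakis \cite{sz}, who prove normality of honest forests for sparse regression on binary features, with subsamples smaller than $\sqrt n$. We assume neither sparsity nor any condition on projections.

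Several classical tools enter the proofs. The passage from an entropy inequality to a moment inequality is due to Gross \cite{gross}, and the one-sided case of our inequality is a relative of the modified logarithmic Sobolev inequalities of \cite{bl}. We bound the influence of single observations by the entropy argument for Chang's inequality \cite{imr}; see \cite{sbw} for related stability properties of bagging. Our use of Stein's method is a discrete analogue of the repeated integration by parts used for Skorokhod integrals \cite{nn}. The mechanism in our counterexample is known from sums of random exponentials \cite{bbm} and high-dimensional kernel density estimation \cite{bm}.

\section{Statistics of Random Forest Predictions in High Dimensions}

We observe independent copies $Z_i=(X_i,Y_i)$ of $(X,Y)\in\mathbb R^d\times[-M,M]$, and write
\[
\mu(z)=\E[Y\mid X=z],\qquad \sigma^2(z)=\operatorname{Var}[Y\mid X=z],\qquad \varepsilon_i=Y_i-\mu(X_i).
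\]
The dimension, the distribution, the test point $x$ and the splitting rule may all change with $n$; the bound $M$ is fixed.

Each tree draws $s$ examples without replacement, and divides them at random into $\lfloor s/2\rfloor$ structure points and a set $\cP$ of prediction points. The structure points determine a leaf $A\ni x$. The tree averages the labels of the prediction points in $A$, and abstains if there are none. Averaging infinitely many trees that do not abstain gives
\begin{equation}\label{eq:forest}
\hy=\sum_{i=1}^nW_iY_i,\qquad
W_i\propto\E_*\left[\frac{\one\{i\in\cP,\ X_i\in A\}}{|\{j\in\cP:X_j\in A\}|}\right],\qquad \sum_iW_i=1.
\end{equation}
Here $\E_*$ is expectation given the data, and $0/0=0$. The division is redrawn for every tree, so the weights depend on the labels.

\subsection{The Target and Its Standard Error}

The weights determine a weighted average of the regression function and a noise scale,
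\[
\bar\mu=\sum_iW_i\,\mu(X_i),\qquad \sigma_n^2=\sum_iW_i^2\,\sigma^2(X_i).
\]
Both are random. We estimate the latter by
\[
\widehat V=\sum_iW_i^2\,(Y_i-\hy)^2,
\]
which is the infinitesimal jackknife for a weighted mean whose weights are held fixed. It differs from the infinitesimal jackknife for the whole ensemble \cite{efron,wager}, about which we make no claim.

\subsection{Main Results}

The conditions on the trees are given in Section~\ref{sec:trees}. We call $x$ a \emph{corner} if each $x_j$ is the smallest or largest point in the support of the $j$th feature. With binary features, every possible test point is a corner.

\begin{theo}\label{theo:main}
Suppose that $\sigma^2(z)\ge\sigma_0^2$ for all $z$ and a fixed $\sigma_0>0$, and that the law of $X$ has a density between $1/\Lambda$ and $\Lambda$ with respect to some product probability measure, where $\Lambda=n^{o(1)}$. Let the trees be honest and $\beta$-coarse in the sense of Definitions~\ref{defi:honest} and~\ref{defi:coarse}, with $2\le s\le n^{1-\delta}$ for a fixed $\delta>0$. Assume that either $\beta\le15/16$, or $x$ is a corner and $\beta<\beta_*$. Then
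\begin{equation}\label{eq:clt}
(\hy-\bar\mu)/\sigma_n\Rightarrow\mathcal N(0,1),
\end{equation}
and
\begin{equation}\label{eq:var}
\widehat V=(1+o_p(1))\,\sigma_n^2+\sum_iW_i^2\,(\mu(X_i)-\hy)^2.
\end{equation}
In particular, $\hy\pm z_{1-\alpha/2}\widehat V^{1/2}$ covers $\bar\mu$ with asymptotic probability at least $1-\alpha$.
\end{theo}

No smoothness of $\mu$ is needed, and the features may be discrete or continuous. The condition on $X$ includes the densities on $[0,1]^d$ bounded above and below that are considered in \cite{wager}. The next result shows that $\beta_*$ cannot be increased.

\begin{theo}\label{theo:sharp}
For every $\beta\in(\beta_*,1)$, there is a sequence of problems with $d\asymp\log n$ independent binary features, independent random signs as labels, and honest $\beta$-coarse trees, such that for any $2\le s\le n^{1-\delta}$ the convergence \eqref{eq:clt} fails along every subsequence. The same holds with uniform features on $[0,1]^d$ and $x=0$.
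\end{theo}

\textbf{Remark: Bias.} The intervals of \cite{wager} are for $\E[\hy]$, whereas ours are for the average $\bar\mu$ selected by the fitted forest. Neither statement controls the bias. When the leaves isolate the features on which $\mu$ depends, as in sparse models with discrete features \cite{sz}, we can center at $\mu(x)$.

\begin{coro}\label{coro:center}
Under the conditions of Theorem~\ref{theo:main}, suppose that a tree abstains with probability $o(1)$ and that $\E[\sup_{z\in A}|\mu(z)-\mu(x)|]=o(n^{-1/2})$. Then $(\hy-\mu(x))/\widehat V^{1/2}\Rightarrow\mathcal N(0,1)$.
\end{coro}

\textbf{Remark: Dependent features.} Some condition on $X$ is needed to pass the exponent $1/2$. Fix $\beta\in(1/2,1)$ and $d=\lfloor n^\beta\rfloor$. Let $U=0$ with probability $1/n$, and otherwise let $U$ be uniform on $\{1,\dots,d\}$. Take $\one\{U\in\{0,j\}\}$ as the $j$th feature, $x=(1,\dots,1)$, and trees that split once on a random feature. An example with $U=0$ lies in every leaf and gets about $d\gg\sqrt n$ times the weight of the others. With probability tending to $1/e$ there is exactly one such example, and it carries nearly all of $\sigma_n^2$.

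\subsection{Growing Trees}\label{sec:trees}

\begin{defi}\label{defi:honest}
A tree is \emph{honest} if its leaf $A\ni x$ is an axis-aligned box determined by the structure points and independent randomization.
\end{defi}

This is honesty by sample splitting \cite{denil,wager}, in the strict form in which the splits use neither the labels nor the features of the prediction points. The structure points may be used in any way, for example through the CART criterion with or without feature subsampling.

\begin{defi}\label{defi:coarse}
A tree is \emph{$\beta$-coarse} if $A$ restricts at most $D$ coordinates, where $D\log(dn)=n^{o(1)}$, and if, with probability at least $1-n^{-10}$, the law of $X$ gives $A$ mass at least $n^{-\beta}$.
\end{defi}

Coarseness can be enforced through the minimum leaf size, by a union bound of the kind used in \cite{ww}.

\begin{prop}\label{prop:coarse}
Suppose that $A$ restricts at most $D$ coordinates and contains at least $k$ structure points. If $D\log(dn)=n^{o(1)}$, $k/(D\log(dn))\to\infty$ and $s\le kn^\beta/8$, then the tree is $\beta$-coarse.
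\end{prop}

If each split leaves a fixed fraction of the structure points on each side, then $D=O(\log n)$. Theorem~\ref{theo:main} therefore covers all such balanced honest trees with
\[
s\le n^{15/16},\qquad k\gg\log(n)\log(dn),\qquad \log d=n^{o(1)}.
\]
When $d=n^{o(1)}$ we may instead take $D=d$, and no balance is needed. Unlike \cite{wager}, we do not cover trees grown to one structure point per leaf.

\section{Theoretical Development}\label{sec:theory}

The argument of \cite{wager} approximates the forest by a sum of independent terms. We instead work directly with $\sum_iW_i\varepsilon_i$. By honesty, the unnormalized weight of example $i$ does not depend on $Y_i$. We show that two further properties then give normality: no weight dominates, and pairs of examples rarely have a strong effect on each other's weights. Section~\ref{sec:lsi} gives the inequality behind both, and Section~\ref{sec:forests} applies it to forests. Proofs are in the appendix.

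\subsection{A Logarithmic Sobolev Inequality for Boxes}\label{sec:lsi}

Write $|A|$ for Lebesgue measure, and $\Ent(g)=\int g\log g-\int g\,\log\int g$, with integrals over $[0,1]^d$.

\begin{theo}\label{theo:lsi}
Let $K=\sum_A\nu(A)\one_A$ be a finite nonnegative combination of closed boxes in $[0,1]^d$ that have positive volume and a common point. For $2\le q\le3$,
\begin{equation}\label{eq:lsi}
\Ent(K^q)\le c_q\sum_A\nu(A)\log\frac1{|A|}\int_AK^{q-1},\qquad c_q=c\,\bigl(1+C(q-2)\bigr),
\end{equation}
where $c=1.066$ and $C$ is an absolute constant. If the common point is a vertex of the cube, we may take $c=1/\beta_*$. Consequently, if every box has volume at least $m$,
\begin{equation}\label{eq:hyper}
\int K^q\le m^{-c_q(q/2-1)}\left(\int K^2\right)^{q/2}.
\end{equation}
\end{theo}

A single box of volume $m$ gives equality in \eqref{eq:hyper} with $c_q$ replaced by $1$. For arbitrary sets of volume $m$, the bounds $K\le\sum_A\nu(A)$ and $\int K^2\ge(\int K)^2$ give only $c_q=2$, which corresponds to the $\sqrt n$ barrier. Thus, in any dimension, a mixture of boxes is not much more concentrated than one box.

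\subsection{Random Forests with Coarse Leaves}\label{sec:forests}

From now on we assume the conditions of Theorem~\ref{theo:main} and take $n$ large. Constants $C$ do not depend on $n$. Appendix~\ref{app:reduce} shows that we may make the following simplifications.
\begin{itemize}
\item $X$ has a density between $1/\Lambda$ and $\Lambda$ on $[0,1]^d$.
\item The leaf belongs to a finite class $\cA$ of boxes, each of probability at least $n^{-\beta}$, with $\log|\cA|\le n^{o(1)}$. The boxes have a common point, which is a vertex if $x$ is a corner.
\item Whatever the structure points, the leaf is the whole cube with probability at least $n^{-10}$, and is any given member of $\cA$ with probability at least $n^{-10}/|\cA|$.
\end{itemize}
Put $L=\log((n+1)n^{11}|\cA|)=n^{o(1)}$. We write $\|K\|^2=\E[K(X)^2]$ for functions, and use the Euclidean norm for vectors.

For $J\subseteq[n]$, let $\E_J$ average over a tree drawn from $J$ with one prediction point left out, so that it uses $s-1$ examples. Let $N_A$ count its prediction points in $A$, and define
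\[
\nu_J(A)=\E_J\left[\frac{\one\{\text{leaf}=A\}}{1+N_A}\right],\qquad
\kappa_J=\sum_{A\in\cA}\nu_J(A)\one_A,\qquad
\Delta_j\kappa_J=\kappa_J-\kappa_{J\setminus j}.
\]
Then $n^{-11}\le\kappa_J\le1$. We abbreviate $\kappa=\kappa_{[n]}$, and use subscripts $-i$ and $-ij$ to delete indices from $[n]$. Conditioning on $i\in\cP$ in \eqref{eq:forest} shows that $W_i$ is proportional to
\[
w_i=\kappa_{-i}(X_i).
\]
Set
\[
F=\sum_iw_i\varepsilon_i,\qquad V=\sum_iw_i^2\sigma^2(X_i),
\]
so that the statistic in \eqref{eq:clt} is $F/\sqrt V$. For $i\ne j$ put $w_i^{(j)}=\kappa_{-ij}(X_i)$ and $\Delta_jw_i=w_i-w_i^{(j)}$. Define $F^{(j)}$ and $V^{(j)}$ by omitting example $j$ and using the weights $w_i^{(j)}$. They do not depend on $Z_j$. Sums involving $\Delta_jw_i$ always exclude $i=j$.

The effect of deleting an example splits into a small part and a part that is again a mixture of boxes.

\begin{lemm}\label{lemm:influence}
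For $|J|\ge n/3$, pointwise on the cube,
\begin{equation}\label{eq:grad}
\kappa_{J\setminus j}\le2\kappa_J,\qquad \sum_{j\in J}(\Delta_j\kappa_J)^2\le C\kappa_J^2.
\end{equation}
Moreover $\Delta_j\kappa_J=\kappa_J^{[j]}+\rho_J^{[j]}$, where $\kappa_J^{[j]}$ is a nonnegative combination of boxes in $\cA$ determined by $(Z_l)_{l\in J}$, and
\begin{equation}\label{eq:split}
\kappa_J^{[j]}\le\kappa_J,\qquad \sum_{j\in J}\kappa_J^{[j]}\le8L\kappa_J,\qquad \sum_{j\in J}(\rho_J^{[j]})^2\le CLn^{-\delta}\kappa_J^2.
\end{equation}
\end{lemm}

We can now apply Theorem~\ref{theo:lsi} both to $\kappa_J$ and to each $\kappa_J^{[j]}$.

\begin{lemm}\label{lemm:weights}
With probability $1-O(n^{-10})$,
\begin{equation}\label{eq:half}
n\|\kappa\|^2\le C\|w\|^2,\qquad \sum_j(F-F^{(j)})^2\le C\log(n)\|w\|^2.
\end{equation}
There is also a fixed $b\in(0,\min(\delta,1)]$ such that, with probability at least $1-n^{-b}$,
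\begin{equation}\label{eq:diffuse}
\max_iw_i\le n^{-b}\|w\|,\qquad R:=\sum_{i\ne j}|\Delta_jw_i|\,|\Delta_iw_j|\le n^{-b}\|w\|^2.
\end{equation}
\end{lemm}

The bounds \eqref{eq:diffuse} are the two properties described above. They yield normality even though $V$ need not concentrate.

\begin{lemm}\label{lemm:stein}
We have $F/\sqrt V\Rightarrow\mathcal N(0,1)$. Moreover, $\sum_iw_i^2\psi(Z_i)=o_p(V)$ for any uniformly bounded functions $\psi=\psi_n$ with $\E[\psi(Z)\mid X]=0$.
\end{lemm}

The first assertion is \eqref{eq:clt}. To get \eqref{eq:var}, expand $(\varepsilon_i+\mu(X_i)-\hy)^2$, note that $|\hy|\le M$, and apply the second assertion to $\varepsilon^2-\sigma^2(X)$, $\varepsilon\mu(X)$ and $\varepsilon$. This proves Theorem~\ref{theo:main}.

\section{A Forest Beyond the Threshold}

We now prove Theorem~\ref{theo:sharp}. Let each feature equal $0$ with probability $v$ and $1$ otherwise, and let $x=0$. The leaf is obtained by splitting on $D$ distinct features chosen uniformly at random. Cutting uniform features at $v$ gives the same model.

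To choose the parameters, let $y$ attain the maximum in \eqref{eq:beta}, and put
\[
\theta=\frac{v}{v+(1-v)y^2},\qquad t=\theta(1-y),\qquad
D=\left\lfloor\frac{\beta\log n}{\log(1/v)}\right\rfloor,\qquad d=\lceil D/t\rceil.
\]
The leaves have mass $v^D\ge n^{-\beta}$. Write $\KL$ for the relative entropy between Bernoulli laws. As $v\uparrow1$ we have $\KL(\theta\|v)\sim(1-v)h(y)$ and $t\log(1/v)\sim(1-v)(1-y)$. Since $\beta>\beta_*$, we can fix $v$ such that $\lim d\,\KL(\theta\|v)/\log n>1$. Fix $\theta'\in(\max(v,t),\theta)$ with the same property.

Let $a_i\sim\operatorname{Bin}(d,v)$ be the number of zero coordinates of $X_i$. This example lies in $K(a_i)=\binom{a_i}{D}$ of the possible leaves. There are $n^{O(1)}$ such leaves, so by Chernoff's bound each contains $(1+o_p(1))nv^D$ examples, uniformly. A leaf with $N$ examples gives each of them weight $p(N)/N$, where $p(N)$ is the chance that $\cP$ meets a given set of $N$ indices. Since $p(N)$ increases and $p(N)/N$ decreases, $W_i$ is proportional to $(1+o_p(1))K(a_i)$, uniformly in $i$.

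Let $f$ be the mass function of $a_1$, and let $a^*$ be the largest $a$ with $n\PP[a_1\ge a]\ge1$. Then $D\le a^*<\theta'd$, the upper bound again by Chernoff. For $a\ge D$, the ratio
\[
\frac{f(a+1)K(a+1)^2}{f(a)K(a)^2}=\frac{(d-a)v}{(a+1)(1-v)}\left(\frac{a+1}{a+1-D}\right)^2
\]
decreases in $a$. Its limit as a function of $a/d$ is strictly decreasing and equals $1$ at $\theta$. Hence it exceeds a constant greater than $1$ for $D\le a\le a^*$. Also $nf(a^*)\le Cnf(a^*+1)\le C$. Summing a geometric series,
\[
\E\sum_iK(a_i)^2\one\{a_i\le a^*\}\le CK(a^*)^2,\qquad \E\,|\{i:a_i>a^*\}|<1.
\]
With probability at least $1-1/e$, some $a_i\ge a^*$. By Markov's inequality there is thus a $c>0$ such that $\max_iW_i^2\ge c\|W\|^2$ with probability at least $1/2$ for large $n$.

The labels are signs independent of the weights. Therefore $G=\sum_iW_iY_i/\|W\|$ satisfies
\[
\E[G^4]=3-2\,\E\Big[\sum_iW_i^4/\|W\|^4\Big]\le3-c^2,\qquad \E[G^6]\le15.
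\]
No subsequence of $G$ can converge to $\mathcal N(0,1)$. \qed

\medskip
The example also shows that the threshold is sharp in terms of $s$ for balanced trees. Given $s=\lfloor n^{\beta'}\rfloor$ with $\beta_*<\beta'<1$, choose $\beta\in(\beta_*,\beta')$. Except with superpolynomially small probability, every split on the way to $x$ is balanced and the leaf holds polynomially many structure points. Leaving the root unsplit on the exceptional event changes the weights negligibly.

\section{Conclusion}

For honest forests with independent features and leaves that are not too small, the factor $\log(n)^d$ is not an obstacle to normal inference on the forest-weighted mean. It can be replaced by a small power of $n$ that is the same in all dimensions up to $\exp(n^{o(1)})$, and some such power is necessary. The exact power for continuous features at interior points remains open. Any improvement of the constant $1.066$ in the one-dimensional case of \eqref{eq:lsi} would carry over directly to Theorem~\ref{theo:main}.

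\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{theo:lsi}}

Let $\cE$ denote the sum on the right of \eqref{eq:lsi}. If all volumes are at least $m$, then $\cE\le\log(1/m)\int K^q$. Since
\[
\frac{d}{dq}\,\frac1q\log\int K^q=\frac{\Ent(K^q)}{q^2\int K^q},
\]
integrating from $2$ to $q$ turns \eqref{eq:lsi} into \eqref{eq:hyper}.

Under a product measure, entropy is at most the sum of the expected entropies in the separate coordinates \cite[Theorem 4.10]{blm}. With all but one coordinate fixed, $K$ is a combination of intervals with a common point. Since $\log(1/|A|)$ is additive over the sides of $A$, it suffices to prove \eqref{eq:lsi} for $d=1$.

In this case $K$ is a unimodal step function. Let $r$ be its decreasing rearrangement. Choose a measure-preserving map $\ell$ of $[0,1]$ such that, up to null sets, $K=r\circ\ell$ and each $I_v=\{\ell\le v\}$ is an interval. Put
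\[
Q(t)=\frac1t\int_0^tr(u)^q\,du,\qquad y(t)=\sqrt{r(t)^q/Q(t)},
\]
\[
N=\int_0^1\frac1t\int_0^tr(u)^{q-1}\bigl(r(u)-r(t)\bigr)\,du\,dt.
\]
The derivative of $tQ\log Q$ is $r^q\log Q+r^q-Q$, so
\begin{equation}\label{eq:chain}
\Ent(K^q)=\int_0^1Q(t)\,h(y(t))\,dt.
\end{equation}
Also, with $K_t=\sum_{|A|\le t}\nu(A)\one_A$,
\begin{equation}\label{eq:layer}
\cE=\int_0^1\frac1t\int K^{q-1}K_t\;dt.
\end{equation}

\emph{Step 1: nested intervals.} If the common point is $0$ or $1$, then $K_t=(K-r(t))_+$ for almost every $t$, and so $\cE=N$. By Cauchy--Schwarz,
\begin{align*}
Q(t)(1-y(t))&\le\frac1t\int_0^tr(u)^{q/2}\bigl(r(u)^{q/2}-r(t)^{q/2}\bigr)du\\
&\le\frac q{2t}\int_0^tr(u)^{q-1}\bigl(r(u)-r(t)\bigr)du.
\end{align*}
Now \eqref{eq:beta} and \eqref{eq:chain} give $\Ent(K^q)\le q\cE/(2\beta_*)$. The remaining steps treat a general common point.

\emph{Step 2: a lower bound for $\cE$.} Let $\omega(u)=2/(1+u)^2$. We claim that
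\begin{equation}\label{eq:lower}
\cE\ge\int_0^1\left(Q(t)-r(t)\int_0^1r(ut)^{q-1}\omega(u)\,du\right)dt.
\end{equation}
Since $\int K^q\log(1/\ell)=\int Q$, we have
\[
\cE=\int Q-\sum_A\nu(A)\int_AK^{q-1}\log\frac{|A|}{\ell}.
\]
Write $K^{q-1}=\sum_v\lambda_v\one_{I_v}$ with $\lambda_v\ge0$. Suppose that $A$ meets $I_v$ in length $u>0$ and extends beyond it by $a$ on the left and $a'$ on the right. As $\ell$ preserves measure and $u\le v$,
\begin{align*}
\int_{A\cap I_v}\log\frac{|A|}\ell
&\le u+u\log\Big(1+\frac{a+a'}u\Big)\\
&\le u+v\log\Big(1+\frac av\Big)+v\log\Big(1+\frac{a'}v\Big)
=\int_A\frac{v\,dz}{v+\operatorname{dist}(z,I_v)}.
\end{align*}
The resulting bound is trivial if $u=0$. The decreasing rearrangement of the last integrand is at most
\[
\min\Big\{1,\frac{2v}{v+t}\Big\}=\int_0^1\one\{ut\le v\}\,\omega(u)\,du.
\]
Sum over $A$ with weights $\nu(A)$, apply the Hardy--Littlewood rearrangement inequality, and sum over $v$ with weights $\lambda_v$. This gives \eqref{eq:lower}.

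\emph{Step 3: a pointwise inequality.} If $g\ge y\ge0$ on $[0,1]$ and $\int g^2=1$, then
\begin{equation}\label{eq:point}
h(y)\le1.066\,B,\qquad B=1-y\int g\omega.
\end{equation}
First let $y\le0.9$. Since $\int\omega^2=7/6$, it suffices to show that $H(y)=h(y)+1.066\sqrt{7/6}\,y$ is at most $1.066$. We have $h'(y)=4y\log y$, so $H$ is concave on $[0,1/e]$ and convex on $[1/e,1]$. Direct evaluation gives
\[
H(0.154)<1.065,\qquad |H'(0.154)|<0.002,\qquad H(0.9)<1.056.
\]
The tangent at $0.154$ gives the bound on $[0,1/e]$, and convexity gives it on $[1/e,0.9]$.

Next let $0.9<y<1$; the case $y=1$ is trivial. Put $f=g-y$. As $\int\omega=1$,
\[
B=\int f^2+y\int f\,(2-\omega),\qquad 1-y^2=\int f^2+2y\int f.
\]
Bound $\int f$ by Cauchy--Schwarz on $[0,1/4]$, and by using $2-\omega\ge0.72$ on $[1/4,1]$. This gives $1-y^2\le y\sqrt B+2.78B$. If $B\le2(1-y)^2$, it would follow that $1+y\le\sqrt2\,y+5.56(1-y)$, which is false for $y>0.9$. Hence
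\[
B>2(1-y)^2\ge\int_y^14u\log(1/u)\,du=h(y),
\]
which proves \eqref{eq:point}.

Apply \eqref{eq:point} with $g(u)=r(ut)^{q/2}/\sqrt{Q(t)}$ and $y=y(t)$. For $\xi=r(t)/r(ut)\in[0,1]$ we have $\xi-\xi^{q/2}\le(q/2-1)(1-\xi)$. Since $\omega\le2$, equations \eqref{eq:chain} and \eqref{eq:lower} yield
\[
\Ent(K^q)\le1.066\,\bigl(\cE+(q-2)N\bigr).
\]

\emph{Step 4: $N\le C\cE$.} An interval longer than $t$ that meets $I_t$ must extend past one of its ends. The intervals extending past a given end have total $\nu$-mass at most $r(t)$. Thus $K_t\ge(K-2r(t))_+$, and \eqref{eq:layer} gives
\begin{equation}\label{eq:b2}
\cE\ge\int_0^1\frac1t\int_0^tr(u)^{q-1}\bigl(r(u)-2r(t)\bigr)_+du\,dt.
\end{equation}
From $\log(1/|A|)\ge1-|A|$ we also get
\begin{equation}\label{eq:b3}
\cE\ge\iint K(z)^{q-1}\bigl(K(z)-K(z')\bigr)_+dz\,dz'.
\end{equation}
Let $r_0=r(1/2)$ and $E=\{K\ge r_0/2\}$. Then \eqref{eq:b3} implies
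\begin{equation}\label{eq:b4}
\int_{K>2r_0}K^q\le4\cE,\qquad r_0^q\,|E^c|\le4\cE.
\end{equation}
We divide the pairs $u<t$ in the definition of $N$ into four groups.
\begin{itemize}
\item Those with $t>1/2$ contribute at most $2\cE$, by \eqref{eq:b3}.
\item Those with $r(u)>3r(t)$ contribute at most $2\cE$, by \eqref{eq:b2}.
\item Those with $r(u)\le3r(t)$ and $r(t)>2r_0$ contribute at most $4\cdot3^q\cE$, by \eqref{eq:b4}.
\item The remaining pairs have $t\le1/2$ and $r(u)\le6r_0$.
\end{itemize}
The rearrangement $\tilde r$ of $K\one_E$ agrees with $r$ on $[0,1/2]$. So the last group contributes at most $(6r_0)^{q-1}$ times
\begin{align*}
\int_0^1\frac1t\int_0^t\bigl(\tilde r(u)-\tilde r(t)\bigr)du\,dt
&=\sum_A\nu(A)\int_{A\cap E}\Big(\log\frac1\ell-1\Big)\\
&\le\sum_A\nu(A)\,|A\cap E|\log\frac1{|A\cap E|}\\
&\le\sum_A\nu(A)\Big(|A\cap E|\log\frac1{|A|}+|A\setminus E|\Big).
\end{align*}
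Here $r_0^{q-1}|A\cap E|\le2^{q-1}\int_AK^{q-1}$, and $\sum_A\nu(A)|A\setminus E|\le r_0|E^c|/2$. By \eqref{eq:b4} this contribution is also at most $C\cE$. \qed

\subsection{The Reduction in Section \ref{sec:forests}}\label{app:reduce}

Let $H_j$ be the marginal distribution functions of the product measure. We can write $X=(H_j^{-1}(U_j))_j$, where $U$ has a density between $1/\Lambda$ and $\Lambda$ on the cube and $Y$ depends on $U$ only through $X$. Up to null sets, a box of positive mass containing $x$ becomes a closed box containing $(H_j(x_j))_j$. If $x$ is a corner, all such boxes contain one vertex of the cube, which we take as the common point instead. We rename $U$ as $X$.

Let $\cA$ consist of the closed boxes that contain the common point, restrict at most $D$ coordinates, have endpoints in $n^{-12}\mathbb Z$, and have probability at least $n^{-\beta}$. Then $\log|\cA|=O(D\log(dn))$. Modify the leaf in three stages. If its mass is below $n^{-\beta}$, replace it by the cube. Round it outward to the grid. Finally, with probability $n^{-10}$ each, replace it by the cube or by a uniformly chosen member of $\cA$. The new rule is honest and has the stated properties.

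Rounding adds mass at most $2D\Lambda n^{-12}$. The old and new leaves thus contain the same prediction points except with probability $4n^{-10}$. Hence the old and new vectors $w$ differ by $O_p(n^{-9})$ in $\ell_1$ norm. For the new rule $\|\kappa\|\ge n^{-\beta}/s\ge n^{-2}$, so \eqref{eq:half} gives $\|w\|\ge n^{-3/2}/C$ with probability tending to one. The difference is therefore $o_p(\|w\|)$. Consequently Lemma~\ref{lemm:stein} and the bound $\max_iw_i=o_p(\|w\|)$ pass from the new rule to the old one, and the normalization in \eqref{eq:forest} is possible with probability tending to one.

\subsection{Proof of Lemma \ref{lemm:influence}}

Let $S$ be a uniform $(s-1)$-subset of $J$, and put $m=|J|$ and $p=(s-1)/m\le3n^{-\delta}$. For a function $g(S)\in[0,1]$ with mean $u_J>0$, tilt the law of $S$ by $g$, and let $\pi_j$ be the tilted probability that $j\in S$. Then
\begin{equation}\label{eq:delete}
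u_{J\setminus j}=u_J\,\frac{1-\pi_j}{1-p},\qquad \Delta_ju_J=u_J\,\frac{\pi_j-p}{1-p}.
\end{equation}
The tilted law has Shannon entropy at least $\log(u_J\binom m{s-1})$, and at most the sum of the entropies of its marginals. Also $\sum_j\pi_j=mp$, and $\binom m{s-1}p^{s-1}(1-p)^{m-s+1}\ge1/(m+1)$. Hence
\begin{equation}\label{eq:chang}
\sum_j\KL(\pi_j\|p)\le\log\frac{m+1}{u_J}.
\end{equation}
We use the elementary bounds
\[
\KL(\pi\|p)\ge\frac{(\pi-p)^2}{2\max(\pi,p)},\qquad \KL(\pi\|p)\ge\pi\log\frac{\pi}{ep}.
\]
Applying the first for $\pi\le\sqrt p$ and the second otherwise gives $\KL(\pi\|p)\ge(\pi-p)^2\log(1/p)/4$ for small $p$. Taking $u_J=\kappa_J(z)\ge n^{-11}$ proves \eqref{eq:grad}.

Now take $u_J=\nu_J(A)\ge n^{-11}/|\cA|$, with tilted probabilities $\pi_j(A)$. The right side of \eqref{eq:chang} is at most $L$, so the first elementary bound gives
\begin{equation}\label{eq:strong}
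\sum_{j:\,\pi_j(A)>2p}\pi_j(A)\le8L,\qquad \sum_{j:\,\pi_j(A)\le4p}(\pi_j(A)-p)^2\le8pL.
\end{equation}
Define
\[
\kappa_J^{[j]}=\sum_{A:\,\pi_j(A)>4p}\Delta_j\nu_J(A)\,\one_A.
\]
Its coefficients lie between $0$ and $\nu_J(A)\pi_j(A)$, which gives the first two bounds in \eqref{eq:split}. The third follows from \eqref{eq:strong} and Minkowski's inequality. \qed

\subsection{Proof of Lemma \ref{lemm:weights}}

Since $1.066<16/15$, we can fix $q\in(2,3]$ with $c_q\beta<1$. Boxes in $\cA$ have volume at least $n^{-\beta}/\Lambda$. By \eqref{eq:hyper} there is an $a>0$ such that $\E[K(X)^q]\le n^{q/2-1-5a}\|K\|^q$ for every nonnegative combination $K$ of these boxes. Hence
\begin{equation}\label{eq:tail}
\begin{gathered}
\E\left[K(X)^2\,\one\{K(X)>n^{1/2-a}\|K\|\}\right]\le n^{-4a}\|K\|^2,\\
\PP\left[K(X)>n^{1/2-a}\|K\|\right]\le n^{-1-2a}.
\end{gathered}
\end{equation}

\emph{Proof of \eqref{eq:half}.} Let $I$ be a uniform subset of $[n]$ of size $\lfloor n/2\rfloor$, let $J=I^c$, and let $\E'$ average over $I$ with the data fixed. Deleting uniformly chosen indices one at a time makes the value of the kernel at a given point a martingale. By \eqref{eq:grad}, each deletion multiplies its second moment by at most $1+C/n$. Starting from $[n]\setminus i$ and summing over $i$, we obtain
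\begin{equation}\label{eq:mart}
\E'\sum_{i\in I}\kappa_J(X_i)^2\le C\|w\|^2.
\end{equation}
Next, $\Delta_j\kappa_J$ equals $(s-1)/|J|$ times the difference between the average over trees that use $j$ and the average over trees that do not. Averaging this identity over $J$ gives
\begin{equation}\label{eq:decouple}
\sum_i\varepsilon_i\,\Delta_jw_i=\frac n{|I|}\,\E'\Big[\one\{j\in J\}\sum_{i\in I}\varepsilon_i\,\Delta_j\kappa_J(X_i)\Big].
\end{equation}
For fixed $I$ and $j\in J$, the examples in $I$ are independent of $\kappa_J$ and $\Delta_j\kappa_J$. Each of the inequalities
\[
\sum_{i\in I}\kappa_J(X_i)^2\ge\frac{|I|}4\|\kappa_J\|^2,\qquad
\Big(\sum_{i\in I}\varepsilon_i\,\Delta_j\kappa_J(X_i)\Big)^2\le C\log(n)\sum_{i\in I}\Delta_j\kappa_J(X_i)^2
\]
therefore fails with probability at most $n^{-40}$. For the first, truncate as in \eqref{eq:tail} and use Chernoff's bound. For the second, use Hoeffding's inequality given the features.

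Average both inequalities over $I$, and sum the second over $j$. Every term is $O(n^2)$, so the failures contribute $O(n^{-37})$ in expectation. With probability $1-O(n^{-10})$ they thus contribute at most $n^{-21}\le\|w\|^2$. The first part of \eqref{eq:half} now follows from \eqref{eq:mart}, $\E'\kappa_J=\kappa$ and Jensen's inequality. For the second part, use
\begin{equation}\label{eq:dF}
F-F^{(j)}=w_j\varepsilon_j+\sum_i\varepsilon_i\,\Delta_jw_i,
\end{equation}
and apply \eqref{eq:decouple}, Jensen's inequality, \eqref{eq:grad} and \eqref{eq:mart} in turn.

\emph{Proof of \eqref{eq:diffuse}.} The point $X_i$ is independent of $\kappa_{-i}$, and $\kappa_{-i}\le2\kappa$. By \eqref{eq:tail}, a union bound and \eqref{eq:half}, we have $\max_iw_i\le Cn^{-a}\|w\|$ with probability $1-O(n^{-2a}+n^{-10})$.

Write $\Delta_jw_i=\alpha_{ij}+\rho_{ij}$ with $\alpha_{ij}=\kappa_{-i}^{[j]}(X_i)$. By \eqref{eq:split},
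\[
\sum_j\alpha_{ij}\le8Lw_i,\qquad \sum_{i,j}\alpha_{ij}^2\le8L\|w\|^2,\qquad \sum_{i,j}\rho_{ij}^2\le CLn^{-\delta}\|w\|^2.
\]
Thus $R\le\sum_{i,j}\alpha_{ij}\alpha_{ji}+CLn^{-\delta/2}\|w\|^2$. Call $(i,j)$ large if $\alpha_{ij}>n^{1/2-a}\|\kappa_{-i}^{[j]}\|$. Since $\sum_j\|\kappa_{-i}^{[j]}\|^2\le8L\|\kappa_{-i}\|^2$, the first bound in \eqref{eq:tail} gives
\[
\E\sum_{(i,j)\text{ large}}\frac{\alpha_{ij}^2}{n\|\kappa_{-i}\|^2}\le8Ln^{-4a}.
\]
By Markov's inequality and \eqref{eq:half}, the sum of $\alpha_{ij}^2$ over large pairs is at most $Cn^{-2a}\|w\|^2$ with probability $1-O(Ln^{-2a}+n^{-10})$. Large pairs then contribute at most $C\sqrt L\,n^{-a}\|w\|^2$ to $\sum\alpha_{ij}\alpha_{ji}$.

For the other pairs we need a bound on $\kappa_{-i}^{[j]}$ that is free of $i$. Let $\bar\nu_j(A)$ be the maximum over $i\ne j$ of the coefficient of $A$ in $\kappa_{-i}^{[j]}$. Let $\nu(A)$, $\pi_j(A)$ and $p$ refer to $J=[n]$. The tilted law for $[n]\setminus i$ is the tilted law for $[n]$ conditioned on $i\notin S$. So the coefficient is always at most $2\nu(A)\pi_j(A)$, and when $\pi_i(A)\le1/2$ it vanishes unless $\pi_j(A)>2p$. By \eqref{eq:strong}, at most $16L$ indices have $\pi_i(A)>1/2$, and for each of them the coefficients sum over $j$ to at most $16L\nu(A)$. Therefore
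\[
\bar\nu_j(A)\le2\nu(A),\qquad \sum_j\bar\nu_j(A)\le CL^2\nu(A).
\]
The functions $\bar\kappa_j=\sum_A\bar\nu_j(A)\one_A$ thus satisfy $\sum_j\|\bar\kappa_j\|^2\le CL^2\|\kappa\|^2$. By Cauchy--Schwarz and \eqref{eq:half}, the pairs that are not large contribute at most
\[
\sum_jn^{1/2-a}\|\bar\kappa_j\|\sum_i\alpha_{ji}\le8Ln^{1/2-a}\sum_j\|\bar\kappa_j\|\,w_j\le CL^2n^{-a}\|w\|^2.
\]
As $L=n^{o(1)}$, any sufficiently small $b>0$ will do. \qed

\subsection{Proof of Lemma \ref{lemm:stein}}

Choose a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{k\in\mathbb Z}\chi(t/2^k)=1$ for $t>0$. Since $\sigma_0^2n^{-21}\le V\le M^2n$, only $O(\log n)$ values of $k$ can have $\chi(V/2^k)\ne0$. Fix one, and divide all weights by $2^{k/2}$. The bounds below are uniform in $k$.

Put $T=\sum_iw_i^2\psi(Z_i)$, and write $\Delta_jF=F-F^{(j)}$, with the same convention for $V$ and $T$. We have
\begin{equation}\label{eq:dV}
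|\Delta_jV|+|\Delta_jT|\le Cw_j^2+C\sum_iw_i|\Delta_jw_i|.
\end{equation}
By \eqref{eq:grad} and Minkowski's inequality, $\sum_j((\Delta_jV)^2+(\Delta_jT)^2)\le CV^2$. Together with \eqref{eq:half}, and the crude bound $\sum_j(\Delta_jF)^2\le Cn^2V$, this gives two facts:
\begin{enumerate}
\item[(i)] $\E\big[\one\{V\le4\}\sum_j((\Delta_jF)^2+(\Delta_jV)^2+(\Delta_jT)^2)\big]\le C\log n$.
\item[(ii)] If $V>4$, at most $C$ indices $j$ have $V^{(j)}\le2$.
\end{enumerate}

\emph{Integration by parts.} Let $\Gamma$ be a bounded Lipschitz function of $(F,V,T)$ that vanishes for $V>2$. Let $\zeta_i=\zeta(Z_i)$ be bounded with $\E[\zeta_i\mid X_i]=0$. Suppose that $B_i$ does not depend on $Y_i$, and that $|B_i|\le\eta w_i$ whenever $V^{(i)}\le8$. Then
\begin{equation}\label{eq:ibp}
\Big|\E\Big[\Gamma\sum_iB_i\zeta_i\Big]\Big|\le C\eta\sqrt{\log n}.
\end{equation}
To see this, multiply $B_i$ by $\one\{V^{(i)}\le8,\ w_i^2\le2/\sigma_0^2\}$. This indicator does not depend on $Y_i$, and equals one when $\Gamma\ne0$. Let $\Gamma^{(i)}$ be the value of $\Gamma$ after deleting example $i$. Since $\E[B_i\zeta_i\Gamma^{(i)}]=0$, the expectation in \eqref{eq:ibp} equals $\E\sum_iB_i\zeta_i(\Gamma-\Gamma^{(i)})$. On $\{V\le4\}$ use Cauchy--Schwarz and (i). On $\{V>4\}$ use (ii).

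\emph{Truncation.} Put $\theta=n^{-b/2}$, $u_i=\min(w_i,\theta)$ and $u_j^{(i)}=\min(w_j^{(i)},\theta)$. On $\{V\le2\}$, we have $u=w$ whenever \eqref{eq:diffuse} holds. Whether or not it holds, we have there $\sum_i(w_i-u_i)\le C/\theta$, and $R\le C$ by \eqref{eq:grad}. Hence
\begin{equation}\label{eq:trunc}
\E\Big[\one\{V\le2\}\Big(\sum_i(w_i-u_i)(1+w_i)+R\Big)\Big]\le C\theta.
\end{equation}
Also, by \eqref{eq:split} and $b\le\delta$, any vector $y$ with entries in $[0,\theta]$ satisfies
\begin{equation}\label{eq:pair}
\sum_jy_j|\Delta_jw_i|\le CL\theta\,(1+\|y\|)\,w_i.
\end{equation}

\emph{The second assertion.} Let $\tau(t)=\max(-1,\min(1,t))$. Apply \eqref{eq:ibp} with $\Gamma=\chi(V)\tau(T)$, $B_i=u_iw_i$ and $\zeta=\psi$, and then use \eqref{eq:trunc}. This gives $\E[\chi(V)T\tau(T)]\le C\theta\sqrt{\log n}$. Since $|T|\le CV$, we get the same bound for $\E[\chi(V)(T/V)^2]$. Summing over $k$ shows that $T/V\to_p0$.

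\emph{Normality.} Let $f$ be smooth with compact support, and let $\varphi$ be the bounded solution of Stein's equation $\varphi'(t)-t\varphi(t)=f(t)-\E[f(\mathcal N(0,1))]$. In each tail $\varphi$ is a multiple of the Mills ratio, so $(1+|t|)^l|\varphi^{(l)}(t)|$ is bounded for $l\le2$. Hence
\[
g(F,V)=\chi(V)\,V^{-1/2}\varphi(F/\sqrt V)
\]
is bounded, with bounded first and second derivatives. By honesty, $\E[u_j\varepsilon_j\,g(F^{(j)},V^{(j)})]=0$. Expand $g(F^{(j)},V^{(j)})$ around $(F,V)$. Since $u_j\le\theta$, facts (i) and (ii) bound the remainders, and with \eqref{eq:trunc} we obtain
\[
\E[Fg]=\E\Big[g_F\sum_ju_j\varepsilon_j\,\Delta_jF\Big]+\E\Big[g_V\sum_ju_j\varepsilon_j\,\Delta_jV\Big]+O(\theta\log n).
\]
The second term is $O(L\theta)$ by \eqref{eq:dV} and \eqref{eq:pair}. By \eqref{eq:dF}, the sum in the first term is
\begin{equation}\label{eq:two}
\sum_ju_jw_j\varepsilon_j^2+\sum_i\varepsilon_i\sum_ju_j\varepsilon_j\,\Delta_jw_i.
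\end{equation}
In the first sum of \eqref{eq:two}, use \eqref{eq:ibp} with $\Gamma=g_F$ to replace $\varepsilon_j^2$ by $\sigma^2(X_j)$, and \eqref{eq:trunc} to replace $u_j$ by $w_j$. It contributes $\E[Vg_F]+O(\theta\log n)$.

In the second sum, replace $u_j$ by $u_j^{(i)}$. Since $|u_j-u_j^{(i)}|\le|\Delta_iw_j|$, the change is at most $CR$, which costs $O(\theta)$ by \eqref{eq:trunc}. The resulting coefficient $B_i=\sum_ju_j^{(i)}\varepsilon_j\Delta_jw_i$ does not depend on $Y_i$. By \eqref{eq:pair}, it meets the condition of \eqref{eq:ibp} with $\eta=CL\theta$. Altogether, with $G=F/\sqrt V$,
\[
\E\big[\chi(V)\bigl(G\varphi(G)-\varphi'(G)\bigr)\big]=\E[Fg-Vg_F]=O(L\theta\log n).
\]
Summing over $k$ gives $\E[f(G)]-\E[f(\mathcal N(0,1))]=O(L\theta\log(n)^2)\to0$. \qed

\subsection{Proofs of Corollary \ref{coro:center} and Proposition \ref{prop:coarse}}

For the corollary, the unnormalized weights in \eqref{eq:forest} sum to $1-o_p(1)$. Markov's inequality therefore gives $\sum_iW_i|\mu(X_i)-\mu(x)|=o_p(n^{-1/2})$. This is $o_p(\sigma_n)$, because $\|W\|\ge n^{-1/2}$. Hence $\bar\mu-\mu(x)=o_p(\sigma_n)$ and $\sum_iW_i^2(\mu(X_i)-\mu(x))^2=o_p(\sigma_n^2)$. Also $\|W\|^2\le\max_iW_i=o_p(\|W\|)$, so $\sigma_n\to_p0$ and $\hy-\mu(x)\to_p0$. By \eqref{eq:var}, $\widehat V/\sigma_n^2\to_p1$, and the claim follows from \eqref{eq:clt}. \qed

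\medskip
For the proposition, suppose that a box restricting at most $D$ coordinates has mass below $k/(8s)$ and holds at least $k$ structure points. Shrink its restricted sides to the extreme points that it holds. The new box is specified by at most $D$ coordinates and $2D$ structure points, in one of at most $(1+ds^2)^D$ ways. It contains at least $k-2D\ge k/2$ other structure points. Given the specifying points, this has probability at most $(e/4)^{k/2}$. The union bound is below $n^{-10}$ for large $n$, and $k/(8s)\ge n^{-\beta}$. \qed

\end{document}
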